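# On the Exponential Benefit of Heterogeneity in Zeroth-Order Federated Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Ling et al. suggested that data heterogeneity can speed up FedMeZO, a federated method that trains with forward passes only. We prove that it can do so by an exponential factor while the pooled data distribution stays fixed. In our model, inputs are uniform binary strings of length $d$, the labeling rule is arbitrary, and each client's strings end in a context of its own. A client takes two zeroth-order steps on a linear recurrent network and uploads two scalars. From any initialization, polynomially many clients and rounds bring the square loss within $\varepsilon$ of that of the best automaton of polynomial size. If the context only biases tokens by an arbitrarily small constant, the same holds for decision trees, and boosting learns DNF formulas. With i.i.d. clients, every protocol that sends a short message per sample needs $2^{\Omega(d)}$ samples for automata and $d^{\Omega(\log d)}$ for trees and DNFs. The cause is a landscape theorem: client drift follows a potential whose local maxima all give near-optimal features for the global task.

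## 1 Introduction

Federated Learning (FL) trains one model on data held by many clients [1]. Zeroth-Order Optimization (ZOO) lets those clients train without backpropagation [2]. Ling et al. [3] combined the two in FedMeZO and made two unusual proposals. One is that heterogeneity *helps* convergence. The other is that a personalized learning rate $\eta_i=\eta_0(1+\alpha\Phi_i)$, built from a heterogeneity index $\Phi_i$, can exploit it.

Their analysis does not establish either proposal. The favorable heterogeneity term in their bound comes from substituting an upper bound for a quantity that enters with a minus sign. The learning-rate rule is supported by experiments. We therefore hold the pooled distribution fixed, vary only its division among clients, and ask:

(**Q1**) What is out of reach for ZOO-FL with i.i.d. clients? (**Q2**) Can heterogeneity give global convergence for a deep model on those same problems? (**Q3**) How much heterogeneity is needed, and can a personalized learning rate use it?

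We make three contributions.

- We show that client drift gives a deep recurrent network a training landscape with no bad second-order points. This holds for every labeling rule and needs only polynomial width (Theorem 3.2).
- We prove that FedMeZO with local heads reaches such a point in polynomial time. All layers train together, from any initialization, with a constant learning rate and no added noise (Theorem 3.3). It therefore learns automata and decision trees, and with boosting it learns DNFs (Corollary 3.4).
- We show that the gain over i.i.d. clients is exponential for automata. For trees, we determine up to a constant factor how the exponent of the cost depends on heterogeneity (Theorem 3.1 and Section 3.3).

## 2 Preliminaries

### 2.1 Background and Related Works

**Heterogeneity in Federated Optimization.** Nonconvex guarantees for ZOO-FL concern stationary points [3, 4]. Analyses of local SGD treat heterogeneity as a cost [5] or show when it is harmless [6]. The closest positive result is that of Collins et al. [7], where FedAvg recovers a shared linear representation from clients with different regression vectors. Here all clients share one labeling rule, the model has depth $d$, and the pooled problem is exponentially hard for forward-only protocols.

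**Learning from Correlated Samples.** Pairs of strings with a common suffix underlie the Goldreich–Levin and Kushilevitz–Mansour algorithms [8, 9]. Bshouty et al. [10] learn DNFs from correlated pairs by a combinatorial search, and automata are learnable from queries [11]. For gradient methods, Cornacchia, Mikulincer and Mossel learn juntas by layerwise training from shifted inputs [12] or random walks [13]. Their bounds are much smaller polynomials in $d$ than ours, but those targets depend on few coordinates. Specially built networks can also emulate arbitrary learners [14]. We know of no earlier guarantee for joint local-update training, from arbitrary initialization, that covers automata, general decision trees or DNFs.

**Techniques.** Our network is a weighted automaton [15], or tensor train. Adding up truncation errors across cuts is standard for such models [16], including in agnostic quantum tomography [17], where the layers are computed one after another. Averaging the Hessian over hidden coordinates follows Mei et al. [18]. Escape from saddles through noise goes back to [19, 20]. The lower bound uses the standard argument for short messages [21], and the DNF reduction follows [22]. Local heads are taken from [23] and orthogonal adapters from [24].

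### 2.2 Problem Formulation

**Federated Learning.** In the pooled distribution, $x$ is uniform on $\{\pm1\}^d$ and $y\in\{\pm1\}$. The function $h(x)=\mathbb E[y\mid x]$ is arbitrary. Inner products and norms of functions are taken under the uniform law. The global objective is
$$R(f)=\mathbb E(y-f(x))^2=R(h)+\|h-f\|^2 .$$

**Assumption 1 (Context Heterogeneity).** Fix $\beta\in[0,1]$. A client is a uniformly random pair $(j,m)$, with $j\in\{1,\dots,d\}$ and then $m\in\{\pm1\}^{\{j+1,\dots,d\}}$. Its samples are independent and have independent coordinates. The coordinates $x_1,\dots,x_j$ are uniform, and $\mathbb E x_l=\beta m_l$ for $l>j$. Labels follow $h$. Each client knows its own $j$, and each round uses fresh clients.

The pooled distribution is the same for every $\beta$, and the split does not depend on $h$. Clients are i.i.d. when $\beta=0$. When $\beta=1$, each client appends a fixed template to its inputs.

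**The Recurrent Model.** Fix a width $D\ge2$, and let $D_0=1$ and $D_j=\min(2D_{j-1},D)$. The weights are $W=(W_1,\dots,W_d)$ with $W_j\in SO(2D_{j-1})$. The states are
$$\phi_0=1,\qquad \phi_j(x;W)=\Pi_jW_j\begin{pmatrix}\phi_{j-1}\\ x_j\phi_{j-1}\end{pmatrix}, \tag{1}$$
where $\Pi_j$ keeps the first $D_j$ coordinates. The output is $u\cdot\phi_d(x;W)$. By induction, the coordinates of $\phi_j$ are orthonormal functions of $x_{\le j}$.

An *adapter* is a tuple $\Omega=(\Omega_1,\dots,\Omega_d)$ of skew-symmetric matrices, acting layer by layer as $W\mapsto e^{\Omega}W$. We use the entries above the diagonals as its Euclidean coordinates and write $|\Omega|$ for the norm.

**The FedMeZO Algorithm.** Client $(j,m)$ attaches a temporary head $u$ to $\phi_j$. When $\beta=1$, the later layers and the output head reduce to such a vector on that client's data. Its sample loss is
$$\ell(u,\Omega;x,y)=\tfrac12(1+|u|^2)-y\,u\cdot\phi_j(x;e^{\Omega}W).$$
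By orthonormality, this is an unbiased estimate of half its square loss.

For an integer $B$, let $[\,\cdot\,]$ round toward zero onto $B^{-1}\mathbb Z\cap[-B,B]$. In a round, each of $N$ clients draws two samples $(x,y),(x',y')$, a vector $z\sim\mathcal N(0,I_{D_j})$ and a standard Gaussian adapter $Z$. Starting from $u=0$ and $\Omega=0$, it takes two MeZO steps.

1. *Head step:*
$$\zeta_1=\left[\frac{\ell(\mu z,0;x,y)-\ell(-\mu z,0;x,y)}{2\mu}\right],\qquad u=-\zeta_1z .$$
2. *Adapter step:*
$$\zeta_2=\left[\frac{\ell(u,\mu Z;x',y')-\ell(u,-\mu Z;x',y')}{2\mu}\right],\qquad \Omega^{(i)}=-\eta\,\zeta_2Z .$$

The server averages and merges the adapters, $W\leftarrow\exp(\frac1N\sum_i\Omega^{(i)})W$, and discards the heads. With shared seeds, only the scalars need to be sent.

Training stops after $\tau$ rounds, with $\tau$ uniform in $\{0,\dots,T-1\}$. In one last round, $N$ clients take the head step with $\phi_d$ in place of $\phi_j$. The server averages these heads to $\bar u$ and outputs $f=\bar u\cdot\phi_d(\,\cdot\,;W^\tau)$.

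**The Personalized-Rate Variant.** The client skips the head step and sets $u=z$. It measures its loss relative to chance, $\Phi_i=[\ell(z,0;x,y)-\frac12(1+|z|^2)]$. It then takes the adapter step with rate $\eta_i=\eta(1-\Phi_i)$. This has the form of the rule in [3] with $\alpha=-1$, although our rate may be negative. All results below hold for both variants.

### 2.3 Lemmas and Definitions

Let $T_j$ be the operator that multiplies the parity $\chi_S(x)=\prod_{l\in S}x_l$ by $\beta^{|S\cap(j,d]|}$. Then $(T_jh)(x_{\le j},m)$ is the mean label on client $(j,m)$ given $x_{\le j}$. Define the *drift potential*
$$F(W)=\frac1{2d}\sum_{j=1}^d\mathbb E_m|c_j(m)|^2,\qquad c_j(m)=\mathbb E_{x_{\le j}}\big[\phi_j(x;W)\,(T_jh)(x_{\le j},m)\big]. \tag{2}$$
Bessel's inequality gives $\mathbb E_m|c_j|^2\le1$, so $0\le F\le\frac12$.

Write $\partial_\Omega F(W)=\frac{d}{dt}F(e^{t\Omega}W)|_{t=0}=\langle\nabla F(W),\Omega\rangle$. The Hessian $\mathcal H(W)$ is the symmetric operator with quadratic form $\Omega\mapsto\partial_\Omega\partial_\Omega F(W)$.

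**Lemma 2.1 (Smoothness).** For $k\ge1$ and unit adapters $v_1,\dots,v_k$,
$$|\partial_{v_1}\cdots\partial_{v_k}F|\le2^{k-1}d^{k/2}.$$

**Lemma 2.2 (Aggregated Update).** Let $\sigma^2=100d^3D^6$. There is a universal polynomial $P$ such that the following holds whenever $N\ge20d$ and $\mu+1/B\le1/(NP(d,D))$. At any $W$, write the averaged adapter as $\eta\bar\Delta$, and let $\xi=\bar\Delta-\mathbb E\bar\Delta$. Then:

- (a) $|\mathbb E\bar\Delta-\nabla F(W)|\le1/N$.
- (b) $\mathbb E|\xi|^2\le\sigma^2/N$.
- (c) $\mathbb E|\langle\xi,v\rangle|\ge1/(10d\sqrt N)$ for every unit adapter $v$.
- (d) In the last round, $\mathbb E|\bar u-\mathbb E[y\phi_d]|^2\le4D^2/N$.

**Definition 2.3 (Context Norm).** View a function $g$ as a kernel in $(x_{\le j},x_{>j})$ between the two uniform $L^2$ spaces. Let $\|g\|_{\mathrm{op},j}$ be its largest singular value and $\|g\|_{*,j}$ the sum of its singular values. For $\beta>0$, set
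$$\|g\|_{(\beta)}=\max_{1\le j\le d}\|T_j^{-1}g\|_{*,j}.$$

## 3 Main Results

### 3.1 Convergence Analysis in the i.i.d. Case

A *$Q$-ary protocol* reads $n$ fresh samples, one at a time. For each sample it chooses a client and a map from $(x,y)$ to a set of $Q$ messages. These choices, and the final classifier, may depend on random seeds, the clients' input laws and all earlier messages.

This class contains one-pass FedMeZO with batch size one and finite-precision scalars. It allows any architecture, any number of local steps and any learning rates computed from the messages. Our algorithm has $Q=2B^2+1$.

**Theorem 3.1 (Lower Bound).** Let $y=\chi_S(x)$, with $S$ uniform in a family $\mathcal S$. Suppose that the clients' input laws do not depend on $S$, and that under each of them the matrix $(\mathbb E\chi_S\chi_{S'})_{S,S'\in\mathcal S}$ has operator norm at most $\lambda|\mathcal S|$. Then every $Q$-ary protocol has expected classification error at least
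$$\tfrac12-3\sqrt{nQ\lambda}.$$
Under Assumption 1, one may take $\lambda=(\frac{1+\beta}2)^d$ for all subsets, and $\lambda=(\beta^2+k/d)^k$ for the subsets of size $k$.

A parity is a width-two automaton. A parity on $\lfloor\log_2d\rfloor$ bits is also a decision tree and a DNF of size at most $d$. Hence, at $\beta=0$, error $1/4$ requires $nQ\ge2^d/144$ for automata and $nQ\ge d^{\Omega(\log d)}$ for trees and DNFs. This answers **Q1**.

### 3.2 Convergence Analysis in the Non-i.i.d. Case

Let $f_W=\mathbb E[y\phi_d]\cdot\phi_d$ be the best global predictor on the features at $W$.

**Theorem 3.2 (No Bad Second-Order Points).** Let $\beta>0$ and $\lambda\ge0$. If $\mathcal H(W)\preceq\lambda I$, then for every function $g$,
$$R(f_W)\le R(g)+2d^{3/2}\sqrt{\lambda+1/D}\;\|g\|_{(\beta)}. \tag{3}$$

The theorem assumes nothing about $h$ or about the gradient at $W$. In particular, it applies with $\lambda=0$ at every local maximum of $F$.

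**Theorem 3.3 (Global Convergence).** Let $\varepsilon,\delta\in(0,1)$, and set $D=\lceil8d^3/\varepsilon^2\rceil$ and $\eta=1/(4d)$. There are choices of $N$, $T$, $B$ and $1/\mu$, each polynomial in $d/(\varepsilon\delta)$, with the following property. Under Assumption 1, for every $\beta>0$, every $h$ and every initialization, with probability at least $1-\delta$,
$$R(f)\le\inf_g\Big\{R(g)+\varepsilon\big(1+\|g\|_{(\beta)}\big)\Big\}. \tag{4}$$

A *width-$s$ automaton* is a function $g(x)=a^\top M_d(x_d)\cdots M_1(x_1)b$ with real $s\times s$ matrices and values in $[-1,1]$. Examples are deterministic and probabilistic automata with $s$ states, and width-$s$ branching programs that read the input in order. Below, *cost* bounds the samples, rounds, arithmetic operations and alphabet size $Q$.

**Corollary 3.4 (Learnable Classes).** Each statement holds with probability at least $1-\delta$.

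- (a) If $\beta=1$, the algorithm achieves $R(f)\le R(g)+\varepsilon$ for all width-$s$ automata $g$, at cost $(2ds/\varepsilon\delta)^{O(1)}$.
- (b) If $\beta>0$, it achieves $R(f)\le R(g)+\varepsilon$ for all decision trees $g$ with $s$ leaves and values in $[-1,1]$, at cost $(2ds/\varepsilon\delta)^{O(1+\log(1/\beta))}$.
- (c) If $\beta>0$ and the label is an $s$-term DNF, repeated runs on the residual give classification error at most $\varepsilon$, at the cost in (b).

Parts (a) and (b) allow arbitrary labels. Together with Theorem 3.1, part (a) shows that changing only the split lowers the cost from exponential to polynomial. This answers **Q2**.

### 3.3 Implications

**The amount of heterogeneity.** Fix $\beta\in(0,\frac12]$ and consider trees with $d$ leaves. Theorem 3.1 gives $nQ\ge d^{2\log_2(1/\beta)-o(1)}$. With Corollary 3.4(b), the optimal value of $nQ$ is therefore
$$d^{\Theta(\log(1/\beta))}.$$
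For automata, the lower bound stays exponential at every constant $\beta<1$. So part (a) cannot be extended to any such $\beta$.

**Personalization.** The personalized-rate variant obtains all these guarantees with one local step, by letting the client's loss on one sample set its rate on another. Together with the previous paragraph, this answers **Q3**.

**The size of the population.** Suppose that $N_0$ fixed input laws average exactly to the uniform law. Each then has density at most $N_0$, so Theorem 3.1 holds with $\lambda=N_0/|\mathcal S|$. Polynomial cost for all parities thus needs exponentially many possible clients, although the algorithm contacts only polynomially many. For this reason, our results do not explain the three-client experiments in [3].

## 4 Proof Outline

### 4.1 Proof of Theorem 3.2

Layer $j$ keeps $D$ features and discards the others. Suppose that a discarded feature is useful to clients of type $j$. Rotating it into any one of the $D$ kept coordinates gives the same second-order gain for those clients. It can also harm later layers, but that harm, *summed* over all $D$ coordinates, is at most one per layer. So, unless the Hessian has a large positive eigenvalue, every discarded feature is nearly useless. Summing over layers shows that the global residual is nearly orthogonal to every function of small context norm.

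### 4.2 Proof of Theorem 3.3

The head step estimates $c_j(m)$, so the adapter step ascends $F$ on average. Because $F$ is bounded, the sum of squared gradients is bounded too. A point with positive curvature amplifies the zeroth-order noise and uses up part of that sum, so few rounds can be spent at such points. The features may have exponentially large fourth moments. We therefore track the unstable direction in $L^1$, where later noise cannot cancel its growth.

## 5 Conclusion

Heterogeneity can reduce the cost of forward-only federated training from exponential to polynomial, across broad classes of targets and with the pooled distribution unchanged. The result is theoretical, and its polynomials are far from practical: our proof uses $N=T=\tilde O(d^{19}D^{20}/\delta^2)$. It concerns uniform inputs, local heads and orthogonal adapters. Transformers, LoRA and natural-language inputs are not covered.

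## Appendix

## A Full Proof of Lemmas

### A.1 Proof of Lemma 2.1

Let $V_j$ be the $D_j\times2^j$ matrix of Fourier coefficients of $\phi_j$. By (1),
$$V_j=\Pi_jW_j\,\mathrm{diag}(V_{j-1},V_{j-1}).$$
Thus $V_j$ is linear in each of $W_1,\dots,W_j$, and $\|V_j\|_{\rm op}\le\prod_{l\le j}\|W_l\|_{\rm op}$ even for non-orthogonal matrices.

The derivative $\partial_\Omega$ replaces one factor $W_l$ by $\Omega_lW_l$ and sums over $l$. Skew-symmetry gives $\|\Omega_l\|_{\rm op}\le|\Omega_l|$, so $\sum_l\|\Omega_l\|_{\rm op}\le\sqrt d\,|\Omega|$. Hence
$$\|\partial_{v_1}\cdots\partial_{v_k}V_j\|_{\rm op}\le d^{k/2}. \tag{5}$$

Let $H_j$ be the $2^j\times2^{d-j}$ matrix of Fourier coefficients of $T_jh$. Then $\|H_j\|_F\le1$ and $\mathbb E_m|c_j|^2=\|V_jH_j\|_F^2$. The product rule gives $2^k$ terms, each at most $d^{k/2}$ in absolute value. The claim follows from (2). ∎

### A.2 Proof of Lemma 2.2

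Let $\eta\Delta$ be one client's adapter. Write $\phi=\phi_j$ and
$$\delta\phi=\frac{\phi(\,\cdot\,;e^{\mu Z}W)-\phi(\,\cdot\,;e^{-\mu Z}W)}{2\mu}.$$
Before rounding, both $\zeta_1$ and $\Phi_i$ equal $-y\,z\cdot\phi(x)$. Without rounding, and with $\partial_Z\phi$ in place of $\delta\phi$, the update $\Delta$ becomes
$$\Delta^\circ=\big(b+y\,z\cdot\phi(x)\big)\;y'\,\big(z\cdot\partial_Z\phi(x')\big)\;Z,$$
where $b=0$ for the two-step algorithm and $b=1$ for the personalized-rate variant.

*Part (b).* By (5), the coefficient matrix of $\delta\phi$ has operator norm at most $\sqrt d\,|Z|$. It differs from that of $\partial_Z\phi$ by at most $\mu d|Z|^2$. Put $X=z\cdot\phi(x)$ and $X'=z\cdot\delta\phi(x')$. Given $j,z,Z$, these are independent, since they depend only on two independent uniform prefixes. Conditionally,
$$\mathbb EX^2=|z|^2,\qquad \mathbb EX'^2\le d|Z|^2|z|^2. \tag{6}$$
Rounding toward zero gives $|\Delta|\le(1+|X|)|X'||Z|$. The adapter space has dimension at most $2dD^2$, so
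$$\mathbb E|\Delta|^2\le2d\;\mathbb E\big[(1+|z|^2)|z|^2\big]\;\mathbb E|Z|^4\le2d\cdot4D^2\cdot12d^2D^4\le\sigma^2.$$
Independence of the clients gives (b).

*Approximation error.* For every real $t$, $|[t]-t|\le(1+t^2)/B$. In either variant, the two roundings therefore change $\Delta$ by at most a universal constant times $(1+X^2)(1+X'^2)|Z|/B$. Replacing $\delta\phi$ by $\partial_Z\phi$ costs at most $\mu d\,\mathbb E[(1+|z|)|z||Z|^3]$ in mean. By (6), for a suitable polynomial $P$,
$$\mathbb E|\Delta-\Delta^\circ|\le P(d,D)(\mu+1/B)\le1/N. \tag{7}$$

*Part (a).* Averaging $\Delta^\circ$ over $z$ removes the term in $b$ and leaves $yy'\,\phi(x)\cdot\partial_Z\phi(x')\,Z$. The two samples are independent given the client, so averaging over them gives
$$\big(c_j\cdot\partial_Zc_j\big)Z=\tfrac12\big(\partial_Z|c_j|^2\big)Z.$$
Averaging over the client and $Z$ gives $\mathbb E\langle\nabla F,Z\rangle Z=\nabla F$. Now apply (7).

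*Part (c).* Let $Y=\langle\Delta^\circ,v\rangle$, and condition on $j=1$, which has probability $1/d$. The first layer discards nothing, so $\mathbb E_m|c_1|^2$ does not depend on $W$. By the computation in (a), $Y$ has conditional mean zero.

Here $|\phi_1|=\sqrt2$ and $\partial_Z\phi_1=\omega J\phi_1$, where $J$ is a quarter turn and $\omega$ is one coordinate of $Z$. Jointly Gaussian standard variables satisfy $\mathbb E|G_1G_2|\ge2/\pi$. The symmetry $z\mapsto-z$ shows that adding $b$ cannot decrease $\mathbb E|Y|$. Since $z$ and $Z$ are independent,
$$\mathbb E\big[|Y|\;\big|\;j=1\big]\ge2(2/\pi)^2>0.8.$$

For any centered variable $U$ and constant $c$,
$$\mathbb E|U+c|\ge\max\{|c|,\ \mathbb E|U|-|c|\}\ge\tfrac12\mathbb E|U|. \tag{8}$$
Hence $\mathbb E|Y-\mathbb EY|\ge0.4/d$. By (7), the centered contributions $U_i=\langle\Delta_i-\mathbb E\Delta_i,v\rangle$ satisfy $\mathbb E|U_i|\ge0.4/d-2/N\ge0.3/d$.

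Let $\epsilon_i$ be independent random signs. Symmetrization, Khintchine's inequality $\mathbb E|\sum\epsilon_ia_i|\ge|a|/\sqrt2$, and Cauchy–Schwarz give
$$\mathbb E\Big|\sum U_i\Big|\ge\tfrac12\mathbb E\Big|\sum\epsilon_iU_i\Big|\ge\frac{\mathbb E(\sum U_i^2)^{1/2}}{2\sqrt2}\ge\frac{\sqrt N\,\mathbb E|U_1|}{2\sqrt2}\ge\frac{\sqrt N}{10d}.$$
Dividing by $N$ proves (c).

*Part (d).* Each last-round head is $[y\,z\cdot\phi_d(x)]z$, and $(x,y)$ has the pooled law. Its second moment is at most $\mathbb E|z|^4\le D(D+2)$. Without rounding, its mean is $\mathbb E[y\phi_d]$. After enlarging $P$, the rounding bias is at most $1/N$. The mean squared error is thus at most $D(D+2)/N+1/N^2\le4D^2/N$. ∎

## B Full Proof of Theorems

### B.1 Proof of Theorem 3.1

Fix the seeds and the clients' input laws. Let $\mathbb P_S$ be the law of the messages, and let $\mathbb P_0$ be their law when labels are independent fair signs. One sample has likelihood ratio $1+y\chi_S(x)$. The messages therefore have likelihood ratio $L=\prod_{t\le n}(1+r_t)$, where
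$$r_t=\mathbb E_0[y_t\chi_S(x_t)\mid\text{first $t$ messages}].$$
Under $\mathbb P_0$, the $r_t$ are martingale differences.

Condition on the past, and let $E$ be the event that a given message is sent next. The assumed matrix bound gives
$$\sum_S\big(\mathbb E_0[1_E\,y\chi_S]\big)^2\le\lambda|\mathcal S|\,\mathbb P_0(E).$$
Divide by $\mathbb P_0(E)$, then sum over messages and times. This gives $\mathbb E_S\mathbb E_0\sum_tr_t^2\le\nu$, where $\nu=nQ\lambda$.

We claim that
$$(1-L)_+\le\Big|\sum r_t\Big|+4\sum r_t^2.$$
This is immediate if $\sum r_t^2>1/4$. Otherwise every $|r_t|\le1/2$, and it follows from $1-L\le-\log L$ and $\log(1+r)\ge r-r^2$. Consequently $\mathbb E_S\,\mathrm{TV}(\mathbb P_S,\mathbb P_0)\le\sqrt\nu+4\nu$.

Under $\mathbb P_0$, the classifier is independent of $S$. By Bessel's inequality its average error is at least $\frac12-\frac12|\mathcal S|^{-1/2}$. This is at least $\frac12-\frac12\sqrt\nu$, because $\lambda|\mathcal S|\ge1$. The true error is therefore at least $\frac12-\frac32\sqrt\nu-4\nu$. That proves the bound when $\sqrt\nu\le1/6$, and the bound is trivial otherwise.

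Under Assumption 1, $|\mathbb E\chi_S\chi_{S'}|\le\beta^{|S\triangle S'|}$. We bound the operator norm by absolute row sums. For all subsets, a row sum is at most $(1+\beta)^d$. For subsets of size $k$,
$$\beta^{|S\triangle S'|}\le\prod_{l\in S}\big(\beta^2+1_{l\in S'}\big).$$
Expand the product and use $\Pr_{S'}(I\subseteq S')\le(k/d)^{|I|}$. The average over $S'$ is at most $(\beta^2+k/d)^k$. ∎

### B.2 Proof of Theorem 3.2

Let $P_j$ be the orthogonal projection onto functions of the form $\sum_a\phi_{j,a}(x_{\le j})G_a(x_{>j})$. Then $P_0=I$ and $P_dh=f_W$. By (1), $P_{j-1}-P_j$ acts on the variables $x_{\le j}$ only, and projects onto the span of the coordinates discarded by $\Pi_j$.

We first prove that
$$\|(P_{j-1}-P_j)T_jh\|_{\mathrm{op},j}^2\le d(\lambda+1/D). \tag{9}$$
The left side is zero if layer $j$ discards nothing, so we may assume that it discards something and $D_j=D$. Let $w$ be a unit vector supported on the discarded coordinates, and put
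$$\psi=w\cdot W_j\binom{\phi_{j-1}}{x_j\phi_{j-1}},\qquad \mathcal E=\mathbb E_m\big(\mathbb E_{x_{\le j}}[\psi\,T_jh]\big)^2 .$$
The left side of (9) is the maximum of $\mathcal E$ over $w$.

For $a\le D$, let $v_a$ be the unit adapter that equals $e_aw^\top-we_a^\top$ in layer $j$ and zero elsewhere. Along $e^{tv_a}W$, earlier states are unchanged, and
$$\phi_j(t)=\phi_j+\big((\cos t-1)\phi_{j,a}+\sin t\,\psi\big)e_a .$$
For $l\ge j$ we have $\phi_l=A_l\phi_j$, where the matrix $A_l$ depends on $x_{j+1},\dots,x_l$ but not on $W_j$, and $A_j=I$. Therefore
$$c_l(t)=c_l+(\cos t-1)\,p_{l,a}+\sin t\;q_{l,a},$$
where
$$p_{l,a}=\mathbb E_{x_{\le l}}[A_le_a\,\phi_{j,a}\,T_lh],\qquad q_{l,a}=\mathbb E_{x_{\le l}}[A_le_a\,\psi\,T_lh].$$
Taking norms in $L^2$ over $m$ and differentiating twice,
$$\partial_{v_a}\partial_{v_a}F=\frac1d\sum_{l\ge j}\Big(\|q_{l,a}\|^2-\langle c_l,p_{l,a}\rangle\Big).$$
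Now $\sum_ap_{l,a}=c_l$, $\|c_l\|\le1$, and $\|q_{j,a}\|^2=\mathcal E$ for every $a$. Summing over $a$ gives
$$D\lambda\ge\sum_{a\le D}\partial_{v_a}\partial_{v_a}F\ge\frac1d\Big(D\mathcal E-\sum_{l\ge j}\|c_l\|^2\Big)\ge\frac{D\mathcal E}{d}-1,$$
which proves (9).

Let $r=h-f_W=\sum_j(P_{j-1}-P_j)h$. The operator $T_j$ is self-adjoint and acts on $x_{>j}$ only, so it commutes with $P_{j-1}-P_j$. By (9) and the duality of operator and nuclear norms,
$$\langle r,g\rangle=\sum_{j=1}^d\big\langle(P_{j-1}-P_j)T_jh,\;T_j^{-1}g\big\rangle\le d^{3/2}\sqrt{\lambda+1/D}\;\|g\|_{(\beta)} .$$
Finally, $\langle h,r\rangle=\|r\|^2$, so
$$\|h-g\|^2\ge2\langle h-g,r\rangle-\|r\|^2=\|r\|^2-2\langle r,g\rangle .$$
Combining the last two displays gives (3). ∎

### B.3 Proof of Theorem 3.3

**Parameters.** Let $\kappa=\eta/D$. Choose $M$ and $K$ with
$$K=1+\Big\lceil\frac4\kappa\log\frac{80d\sqrt M}{\kappa}\Big\rceil,\qquad M\ge\frac{10(K+1)\sigma^2}{\delta}.$$
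Since $K$ is logarithmic in $M$, we can take $M=\tilde O(d^4D^7/\delta)$. Set
$$T=N=\big\lceil(480\,d^{5/2}KM/\kappa^2)^2\big\rceil,$$
and choose $\mu$ and $B$ as in Lemma 2.2. All parameters are polynomial.

For the analysis, let the Markov chain $W^t$ run forever. Write $G_t=\nabla F(W^t)$, and let $\Omega^t$ be the averaged adapter in round $t$.

**Step 1: the total squared gradient.** Lemma 2.2 gives
$$\mathbb E_t|\Omega^t|^2\le2\eta^2\big(|G_t|^2+\sigma^2/N\big). \tag{10}$$
By Lemma 2.1, $F(e^\Omega W)\ge F(W)+\langle\nabla F,\Omega\rangle-d|\Omega|^2$ and $|G_t|\le\sqrt d$. With $\eta=1/(4d)$, it follows that
$$\mathbb E_tF(W^{t+1})\ge F(W^t)+\tfrac\eta2|G_t|^2-\eta\sigma^2/N .$$
Summing and using $0\le F\le\frac12$,
$$\sum_{t<2N}\mathbb E|G_t|^2\le4d+4\sigma^2\le5\sigma^2. \tag{11}$$

**Step 2: positive curvature produces gradient.** Call $W$ *bad* if $\mathcal H(W)$ has an eigenvalue larger than $1/D$. We show that, from a bad starting point $W^0$,
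$$\sum_{t=0}^K\mathbb E|G_t|^2>M/N. \tag{12}$$

Suppose not. Then (10) gives $\mathbb E|\Omega^t|^2\le M/N$ for $t\le K$. Let $v$ be a unit eigenvector of $\mathcal H(W^0)$ with eigenvalue $\lambda_0\in(1/D,2d]$, and put $a_t=\langle G_t,v\rangle=\partial_vF(W^t)$.

Three estimates control the increment of $a_t$.

- By Taylor's theorem and Lemma 2.1, $a_{t+1}-a_t$ is within $2d^{3/2}|\Omega^t|^2$ of $\partial_{\Omega^t}\partial_vF(W^t)$.
- Moving the base point from $W^t$ to $W^0$ changes this derivative by at most $4d^{3/2}|\Omega^t|\sum_{k<t}|\Omega^k|$.
- The difference $\partial_\Omega\partial_vF-\partial_v\partial_\Omega F$ is, up to sign, the derivative of $F$ along $\Omega v-v\Omega$, which has norm at most $2|\Omega|$. So $\partial_\Omega\partial_vF(W^0)$ is within $|G_0||\Omega|$ of $\langle\mathcal H(W^0)\Omega,v\rangle=\lambda_0\langle\Omega,v\rangle$.

Together,
$$\big|a_{t+1}-a_t-\lambda_0\langle\Omega^t,v\rangle\big|\le|\Omega^t|\Big(|G_0|+4d^{3/2}\sum_{k\le t}|\Omega^k|\Big).$$
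For $t<K$, Cauchy–Schwarz bounds the mean of the right side by $5d^{3/2}KM/N$. Including the bias from Lemma 2.2(a), we obtain
$$a_{t+1}=(1+\eta\lambda_0)a_t+\eta\lambda_0\langle\xi_t,v\rangle+E_t,\qquad \mathbb E|E_t|\le6d^{3/2}KM/N,$$
where $\xi_t$ is conditionally centered.

Put $A=\kappa/(40d\sqrt N)$. Our choice of $N$ gives $\mathbb E|E_t|\le\kappa A/2$. Since $a_0$ is deterministic and $\eta\lambda_0\ge\kappa$, inequality (8) and Lemma 2.2(c) give
$$\mathbb E|a_1|\ge2A-\kappa A/2\ge A .$$
For $t\ge1$, the conditional Jensen inequality gives
$$\mathbb E|a_{t+1}|\ge(1+\kappa)\,\mathbb E|a_t|-\kappa A/2 .$$
By induction, $\mathbb E|a_K|\ge(1+\kappa/2)^{K-1}A$. Since $\log(1+\kappa/2)\ge\kappa/4$, this is at least $2\sqrt{M/N}$. That contradicts $\mathbb E|G_K|^2\le M/N$ and proves (12).

**Step 3: bad rounds are rare.** Apply (12) conditionally at every $t<T$, and sum. Each squared gradient is counted at most $K+1$ times, and $T+K\le2N$. By (11) and $T=N$,
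$$M\Pr(W^\tau\text{ is bad})=\frac MN\sum_{t<T}\Pr(W^t\text{ is bad})\le5(K+1)\sigma^2 .$$
So $W^\tau$ is bad with probability at most $\delta/2$. When it is not bad, Theorem 3.2 applies with $\lambda=1/D$, and its coefficient is $2d^{3/2}\sqrt{2/D}\le\varepsilon$.

By orthonormality, $R(f)=R(f_{W^\tau})+|\bar u-\mathbb E[y\phi_d]|^2$. By Lemma 2.2(d) and Markov's inequality, the last term exceeds $\varepsilon$ with probability at most $4D^2/(N\varepsilon)\le\delta/2$. This proves (4). ∎

### B.4 Proof of Corollary 3.4

(a) When $\beta=1$, every $T_j$ is the identity. A width-$s$ automaton has rank at most $s$ at every cut, so $\|g\|_{(1)}\le\sqrt s\,\|g\|\le\sqrt s$. Apply Theorem 3.3 with accuracy $\varepsilon/(1+\sqrt s)$.

(b) A conjunction $t$ of $k$ literals is a product of $k$ factors $(1\pm x_l)/2$. The operator $T_j^{-1}$ replaces some of them by $(1\pm x_l/\beta)/2$, which has norm at most $1/\beta$. The result has rank one at the cut, so
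$$\|t\|_{(\beta)}\le\beta^{-k}. \tag{13}$$

Let $k=\lceil\log_2(2s/\varepsilon)\rceil$. Given a tree $g$ with no variable repeated on a path, form $g'$ by setting its leaves deeper than $k$ to zero. These leaves have total probability at most $\varepsilon/2$, so $R(g')\le R(g)+\varepsilon/2$. By (13), $\|g'\|_{(\beta)}\le s\beta^{-k}$. Apply Theorem 3.3 with accuracy $\varepsilon/(2+2s\beta^{-k})$.

(c) Let $c=t_1\vee\dots\vee t_s$ be the $\{0,1\}$-valued target. Maintain a predictor $q$ with values in $[0,1]$, starting from $q=0$. In each stage, clients replace their labels by random signs with mean $h=c-q$. They run the algorithm with accuracy $\varepsilon'$, and $q$ is replaced by $q+f$ clipped to $[0,1]$. Clipping cannot increase the distance to $c$.

Set $\gamma=\varepsilon/(2s+1)$, and choose $\varepsilon'$ so that
$$\varepsilon'\big(1+\gamma^{-\log_2(1/\beta)}\big)=\varepsilon\gamma^2/3 .$$
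Run $\lceil2/\gamma^2\rceil$ stages, dividing the failure probability equally among them. Assume that (4) holds in every stage.

Since $c\le\sum_at_a$, and $c=1$ wherever $t_a=1$,
$$\mathbb E|h|=2\,\mathbb E[c(1-q)]-\mathbb Eh\le2\sum_{a\le s}\langle h,t_a\rangle-\langle h,1\rangle .$$
If $\mathbb E|h|>\varepsilon$, some conjunction $t$, possibly empty, therefore has $|\langle h,t\rangle|\ge\gamma$. Because $\mathbb Et\ge\gamma$, it has at most $\log_2(1/\gamma)$ literals.

For the appropriate sign, $g=\pm\gamma t$ satisfies $\|h-g\|^2\le\|h\|^2-\gamma^2$. By (4) and (13), this stage lowers $\|c-q\|^2$ by at least $\gamma^2/2$. That quantity starts at most $1$, so at some point $\|c-q\|^2\le\mathbb E|c-q|\le\varepsilon$.

Taking $g=0$ in (4) shows that each later stage adds at most $\varepsilon'$, and all of them together add at most $\varepsilon$. The final predictor has $\|c-q\|^2\le2\varepsilon$, so thresholding it at $1/2$ gives error at most $8\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/8$ completes the proof. ∎
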